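# A short proof of the identification of stochastic deterministic regular languages

Claude

*Autonomous unpublished manuscript*

Running head: Identification of stochastic regular languages

**Abstract**

Carrasco and Oncina showed that their algorithm `rlips` finds, with probability one and in linear time, the structure of the minimal stochastic automaton generating a language. A simpler, self-contained proof is given here for the same algorithm and the same test. Each estimation error is charged to the last example that modified the estimate, so that the tests need not be counted. The argument also admits confidence parameters $\alpha_n=n^{-r}$ for every $r>1$, where the original condition requires $r>2$.

**Résumé**

Nous donnons une preuve plus simple du théorème d'identification de Carrasco et Oncina. Chaque erreur d'estimation est imputée au dernier exemple ayant modifié l'estimation. Il devient inutile de compter les tests, et l'hypothèse sur le paramètre de confiance s'en trouve affaiblie.

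## 1 Introduction

Regular languages cannot be identified in the limit from arbitrary presentations of positive examples (Gold 1967), but random examples carry more information (Angluin 1988). Carrasco and Oncina (1994) exploited this information by merging those nodes of a prefix tree which pass a statistical test. In a later paper (Carrasco & Oncina 1999, Theorem 3) they showed that, with probability one, the test is eventually correct if its confidence parameters satisfy $\sum_n n\alpha_n<\infty$. They deduced that their algorithm `rlips` identifies the structure of the target in time linear in the number of examples.

Several authors have continued this work. De la Higuera and Thollard (2000) also identified the probabilities when these are rational. Mao et al. (2016) established convergence results for versions of the algorithm aimed at reactive and timed systems. Tappler et al. (2019, Theorem 5) adapted the original argument to active learning, again by bounding the number of tests made at each stage. Denis, Esposito and Habrard (2006) identified a larger class of languages by means of Vapnik–Chervonenkis bounds, but their test is a different one and their proof does not yield the theorem above.

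In this paper, that theorem is derived from one lemma, which states that eventually all the estimates in the prefix tree are accurate at once. Its proof pays for a confidence interval only when the counts behind it change. This device is familiar from the analysis of bandit algorithms (see, for instance, Even-Dar, Mannor & Mansour 2006), although we do not know of a previous application to this theorem. The algorithm, the canonical generator and the use of Hoeffding's bound with the Borel–Cantelli lemma come from Carrasco and Oncina.

The two proofs are compared in section 2. Definitions are given in section 3 and the algorithm in section 4. Section 5 contains the proof, and section 6 shows that a condition left implicit in the original statement is necessary. The only results used without proof are the three classical ones stated in the Appendix.

## 2 Identification with a growing number of tests

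A comparison of two nodes involves all their descendants, and therefore more and more tests as the sample grows. The original proof multiplies the error probability of one test by the expected size of the tree. It takes only a paragraph, but three points must be supplied in order to complete it:

1. The product has to be justified, since the sample determines both the set of tests and their outcomes.
2. The expected size of the tree has to be shown to grow at most linearly.
3. The bound on the probability of overlooking a true difference holds only for large counts, so the probability of small counts has to be controlled as well.

The proof below needs none of these estimates. A new example changes the tree only along its own path, and the expected length of this path does not depend on $n$. Checking that path alone takes care of equivalent nodes, and it saves the factor $n$ in the hypothesis. Inequivalent nodes are handled by passing to the limit, with no error bound at all.

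## 3 Definitions

Let $\mathcal A$ be a finite alphabet, $\lambda$ the empty string, $\#$ an end marker and $\Sigma=\mathcal A\cup\{\#\}$. A *stochastic language* $L$ is a probability distribution $p(w|L)$ on $\mathcal A^*$. A *sample* is a sequence $w_1,w_2,\dots$ of independent examples with this distribution.

For $u\in\mathcal A^*\cup\mathcal A^*\#$, let $P(u)$ be the probability that $w_1\#$ begins with $u$, and let $N_n(u)$ be the number of $i\le n$ such that $w_i\#$ begins with $u$. The *prefix set* is $\mathrm{Pr}(L)=\{u\in\mathcal A^*:P(u)>0\}$. The *prefix tree* $T_n$ has as nodes the strings $u\in\mathcal A^*$ with $N_n(u)>0$. With probability one, all of them lie in $\mathrm{Pr}(L)$. For $a\in\Sigma$, the transition probabilities and their estimates are

$$p(u,a)=\frac{P(ua)}{P(u)},\qquad p_n(u,a)=\frac{N_n(ua)}{N_n(u)}. \tag{1}$$

The *quotient* of $L$ by $u\in\mathrm{Pr}(L)$ is the stochastic language $u^{-1}L$ which gives $w$ the probability $p(uw|L)/P(u)$. We write $x\equiv y$ if $x^{-1}L=y^{-1}L$; this is the function $\texttt{equiv}_L$ of Carrasco and Oncina. Summing over the completions of $z$, one sees that $x\equiv y$ if and only if

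$$\frac{P(xz)}{P(x)}=\frac{P(yz)}{P(y)}\qquad\text{for all } z\in\mathcal A^*\cup\mathcal A^*\#. \tag{2}$$

Dividing two instances of (2) gives

$$x\equiv y,\ \ xz\in\mathrm{Pr}(L)\quad\Longrightarrow\quad xz\equiv yz\ \text{ and }\ p(xz,a)=p(yz,a)\ \text{ for all }a\in\Sigma. \tag{3}$$

A *stochastic deterministic finite automaton* is a deterministic finite automaton with a probability distribution on $\Sigma$ at every state. It generates a string by emitting symbols, and following the corresponding transitions, until $\#$ appears. From now on, $L$ is generated by such an automaton. Then $u^{-1}L$ depends only on the state reached by $u$, so there are no more quotients than states.

By (3), the quotients are themselves the states of an automaton $M$. Its initial state is $L$. The state $u^{-1}L$ emits $a$ with probability $p(u,a)$ and, if $ua\in\mathrm{Pr}(L)$, moves to $(ua)^{-1}L$. The probabilities along $w\#$ telescope to $p(w|L)$, so $M$ generates $L$ and is minimal. It is called the *canonical generator*. Its *structure* consists of its $|M|$ states, its initial state and its transitions.

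## 4 The inference algorithm

Fix confidence parameters $\alpha_n\in(0,1]$, and let

$$\epsilon_\alpha(m)=\sqrt{\frac1{2m}\log\frac2\alpha}\,. \tag{4}$$

The test $\texttt{compatible}_n(x,y)$ returns true if and only if

$$|p_n(xz,a)-p_n(yz,a)|\le\epsilon_{\alpha_n}(N_n(xz))+\epsilon_{\alpha_n}(N_n(yz)) \tag{5}$$

for all $a\in\Sigma$ and all $z$ such that both $xz$ and $yz$ are nodes of $T_n$. The algorithm is the breadth-first search of Fig. 1, where children are queued in alphabetical order and Sp is scanned in order of insertion.

```
algorithm rlips
  Sp = {λ};  W = queue of the children of λ in T_n
  while W is not empty
    remove the first string x = ua from W
    if compatible_n(x,y) for some y in Sp then
      δ(u,a) = y
    else
      δ(u,a) = x;  add x to Sp
      append the children of x in T_n to W
  return Sp and δ, with initial state λ
```

Figure 1: Algorithm `rlips`. The original listing starts with all letters in W. This only adds transitions of estimated probability zero, which are omitted here.

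The *ideal run* is the run obtained with $\mathrm{Pr}(L)$ in place of $T_n$ and $\equiv$ in place of $\texttt{compatible}_n$.

**Lemma 1** *The ideal run makes at most $|\mathcal A||M|^2$ comparisons and returns the structure of $M$.*

**Proof.** The strings in Sp are pairwise inequivalent, so there are at most $|M|$ of them. Each has at most $|\mathcal A|$ children, and each child needs at most $|M|$ comparisons. At the end, for $u\in\mathrm{Sp}$, the transition $\delta(u,a)$ is defined exactly when $ua\in\mathrm{Pr}(L)$, and it leads to a member of Sp equivalent to $ua$. Thus $u\mapsto u^{-1}L$ is injective and preserves the initial state and the transitions. It is onto because every state of $M$ is reachable. ■

## 5 Convergence of the algorithm

Let $\beta_k=\sup_{n\ge k}\alpha_n$. We will use the conditions

$$\text{(A)}\quad\sum_{k\ge1}\beta_k<\infty,\qquad\qquad\text{(B)}\quad\frac1n\log\frac1{\alpha_n}\to0.$$

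Condition (A) follows from the original hypothesis, because $\sum_k\beta_k\le\sum_k\sum_{n\ge k}\alpha_n=\sum_n n\alpha_n$. Condition (B) follows from the polynomial dependence of $\alpha_n$ on $n$ which Carrasco and Oncina assume in their appendix. Section 6 shows that it cannot be weakened.

The first step is the standard fact that an example has a finite expected number of prefixes.

**Lemma 2** *The sum $\ell=\sum_{u\in\mathrm{Pr}(L)}P(u)$ is finite.*

**Proof.** Fix one of the finitely many quotients $q$, and a string $v$ with $p(v|q)>0$. If $u^{-1}L=q$, then $P(u)\,p(v|q)=p(uv|L)$. Different $u$ give different $uv$, so these prefixes contribute at most $1/p(v|q)$ to the sum. ■

**Lemma 3** *Assume (A). With probability one, for all large $n$, every node $u$ of $T_n$ and every $a\in\Sigma$ satisfy*

$$|p_n(u,a)-p(u,a)|\le\epsilon_{\alpha_n}(N_n(u)). \tag{6}$$

**Proof.** For $k\ge1$, $u\in\mathrm{Pr}(L)$ and $a\in\Sigma$, let $E_{k,u,a}$ be the event

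$$w_k\text{ begins with }u\quad\text{and}\quad|p_k(u,a)-p(u,a)|>\epsilon_{\beta_k}(N_k(u)).$$

Condition on which of $w_1,\dots,w_k$ begin with $u$. In those examples, the symbols following $u$ are independent, and each equals $a$ with probability $p(u,a)$. By Hoeffding's bound, the event has conditional probability at most $\beta_k$ if $w_k$ is among them, and it is impossible otherwise. Hence its probability is at most $\beta_kP(u)$.

These bounds add up to $|\Sigma|\,\ell\sum_k\beta_k<\infty$. By the Borel–Cantelli lemma, with probability one there is a $k_0\ge1$ such that no $E_{k,u,a}$ with $k>k_0$ occurs.

Since $\alpha_n\to0$, we have $\epsilon_{\alpha_n}(k_0)\ge1$ for all large $n$. For such an $n$ and a node $u$ of $T_n$, let $w_k$ be the *last* of $w_1,\dots,w_n$ to begin with $u$. The counts at $u$ are the same at times $k$ and $n$. If $k>k_0$, then (6) holds because $E_{k,u,a}$ does not occur and $\alpha_n\le\beta_k$. If $k\le k_0$, then $N_n(u)\le k_0$, and (6) holds because its right side is at least 1. ■

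**Theorem 4** *Assume (A) and (B). With probability one, for every $x,y\in\mathrm{Pr}(L)$, the test $\texttt{compatible}_n(x,y)$ agrees with $x\equiv y$ for all but finitely many $n$.*

**Proof.** If $x\equiv y$, then $p(xz,a)=p(yz,a)$ by (3). Lemma 3 and the triangle inequality give all the inequalities (5) for all large $n$.

Conversely, suppose that $\texttt{compatible}_n(x,y)$ is true for infinitely many $n$. By the strong law of large numbers, with probability one $N_n(u)/n\to P(u)$ for all of the countably many $u$. For $u\in\mathrm{Pr}(L)$, this implies $p_n(u,a)\to p(u,a)$ and, by (B), $\epsilon_{\alpha_n}(N_n(u))\to0$. Taking limits in (5) gives

$$p(xz,a)=p(yz,a)\qquad\text{whenever }xz,yz\in\mathrm{Pr}(L).$$

Now (2) follows by induction on $z$. It is trivial for $z=\lambda$. If it holds for $z\in\mathcal A^*$, then either both sides vanish, and so they vanish for $za$, or both are positive and can be multiplied by $p(xz,a)=p(yz,a)$. Therefore $x\equiv y$. ■

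This contains Theorem 3 of Carrasco and Oncina (1999), where $x$ and $y$ range over a finite subset of $\mathrm{Pr}(L)$, the kernel. The second half of the proof is similar to the limiting argument in Lemma 1 of Denis, Esposito and Habrard (2006).

**Corollary 5** *Assume (A) and (B). With probability one, for all large $n$, `rlips` returns the structure of $M$ in time $\mathcal O(n|\mathcal A||M|^2)$, and the estimates $p_n(u,a)$ converge to the probabilities of $M$. Arithmetic operations have unit cost, and the implied constant is proportional to $\ell$.*

**Proof.** The ideal run asks finitely many questions of the forms "$x\equiv y$?" and "$ua\in\mathrm{Pr}(L)$?". By Theorem 4 and the strong law, the sample eventually answers all of them correctly. From then on the actual run coincides with the ideal one, and Lemma 1 applies. Convergence of the estimates was shown above.

Let $s_n=\sum_{i\le n}(|w_i|+1)$. The tree is built in time $\mathcal O(|\mathcal A|s_n)$, and at most $s_n$ of the counts $N_n(ua)$ are nonzero. A comparison traverses two subtrees in parallel and checks (5) only where $N_n(xza)$ or $N_n(yza)$ is nonzero. With ordered lists of successors, it takes time $\mathcal O(s_n)$. There are eventually at most $|\mathcal A||M|^2$ comparisons, and $s_n/n\to\ell$ by the strong law, since $\ell$ is the mean of $|w_1|+1$. ■

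Even before convergence there are at most $s_n^2$ comparisons, so the time is polynomial in $s_n$ on every input.

## 6 A lower bound on the confidence parameter

Condition (B) does not appear in the statement of the original theorem. However, it is exactly the restriction needed to make that statement true.

**Proposition 6** *If (A) holds and (B) fails, there is a language with $|M|=2$ and a letter $b\not\equiv\lambda$ such that, with probability one, $\texttt{compatible}_n(b,\lambda)$ is true for infinitely many $n$.*

**Proof.** There is a $c>0$ such that $\log(1/\alpha_n)\ge cn$ for infinitely many $n$. Choose $0<\eta<\min(1/2,\sqrt{2c})$. On the alphabet $\{b\}$, let $p(\lambda,b)=1/2+\eta$ and $p(u,b)=1/2$ for $u\ne\lambda$. Then $|M|=2$ and $b\not\equiv\lambda$.

For large $n$, Lemma 3 gives (5) for all $z\neq\lambda$. For $z=\lambda$, the left side of (5) tends to $\eta$. As no count exceeds $n$, the right side is at least $\sqrt{2c}>\eta$ for infinitely many $n$. ■

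Both $b$ and $\lambda$ belong to the kernel, so the proposition applies to the original statement, for instance with $\alpha_n=e^{-n}$. Consequently, Theorem 4 covers every sequence with $\sum_n n\alpha_n<\infty$ for which the original conclusion holds for all target languages.

## 7 Conclusions

The convergence of `rlips` has been reduced to one application of Hoeffding's bound along the path of the latest example, followed by a passage to the limit. The proof of the theorem uses neither the size of the prefix tree nor the power of the test. It also gives more than the original: for nonincreasing parameters satisfying (B), it is enough that $\sum_n\alpha_n$ be finite.

## Appendix

The following results have been used.

*Hoeffding's bound* (Hoeffding 1963). If $f$ is the number of successes in $m$ independent trials of probability $p$, then $|f/m-p|>t$ has probability at most $2e^{-2mt^2}$ for every $t>0$. For $t=\epsilon_\alpha(m)$, this bound equals $\alpha$.

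*The Borel–Cantelli lemma* (Feller 1950). If the probabilities of a countable family of events have a finite sum, then with probability one only finitely many of the events occur.

*The strong law of large numbers* (Feller 1950). The averages of independent, identically distributed random variables with finite mean converge to that mean with probability one.

## References

- Angluin, D. (1988): Identifying languages from stochastic examples. Technical Report YALEU/DCS/RR-614, Yale University.
- Carrasco, R.C. and Oncina, J. (1994): Learning stochastic regular grammars by means of a state merging method, in *Grammatical Inference and Applications*. Lecture Notes in Artificial Intelligence **862**, Springer.
- Carrasco, R.C. and Oncina, J. (1999): Learning deterministic regular grammars from stochastic samples in polynomial time. *RAIRO Theoretical Informatics and Applications* **33**, 1–19.
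- de la Higuera, C. and Thollard, F. (2000): Identification in the limit with probability one of stochastic deterministic finite automata, in *Grammatical Inference: Algorithms and Applications*. Lecture Notes in Artificial Intelligence **1891**, Springer.
- Denis, F., Esposito, Y. and Habrard, A. (2006): Learning rational stochastic languages, in *Proceedings of COLT 2006*. arXiv:cs/0602062.
- Even-Dar, E., Mannor, S. and Mansour, Y. (2006): Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* **7**, 1079–1105.
- Feller, W. (1950): *An Introduction to Probability Theory and Its Applications*. Wiley, New York.
- Gold, E.M. (1967): Language identification in the limit. *Information and Control* **10**, 447–474.
- Hoeffding, W. (1963): Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.
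- Mao, H., Chen, Y., Jaeger, M., Nielsen, T.D., Larsen, K.G. and Nielsen, B. (2016): Learning deterministic probabilistic automata from a model checking perspective. *Machine Learning* **105**, 255–299.
- Tappler, M., Aichernig, B.K., Bacci, G., Eichlseder, M. and Larsen, K.G. (2019): $L^*$-based learning of Markov decision processes (extended version). arXiv:1906.12239.
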